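\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Variable-Length Quantum Coding with Feedback:\\ Periodic Decoding and a No-Cloning Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a classical memoryless channel, variable-length coding with feedback removes the square-root backoff from capacity, and decoding only every $I$ symbols costs $O(I)$ nats. This paper asks whether the same holds for quantum information. Take any finite-dimensional memoryless channel and an input with coherent information $Q>0$. With stop feedback alone and expected latency $\ell$, a finite-length code decoded every $I\ge c\ln\ell$ symbols generates $\ell Q-O(I)$ nats of entanglement with infidelity $e^{-\Omega(I)}$. Transmitting an unknown state can be strictly harder. Consider a dephasing or erasure channel with positive capacity and dispersion $V>0$, and an infidelity $\epsilon\le\ell^{-1/2}$ with $\ln(1/\epsilon)=o(\ell)$. The optimal backoff for transmission is then asymptotic to $\frac12\sqrt{2V\ell\ln(1/\epsilon)}$, exactly half of the fixed-length backoff. This penalty is tied to having a single stop signal. On every channel, at polynomially small infidelity, $b$ acknowledgements reduce the backoff from $\ell Q$ to at most $\ell^{2^{-b}}$ times logarithmic factors.
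\end{abstract}

\section{Introduction}
Feedback leaves the capacity of a classical memoryless channel unchanged, but it changes how quickly capacity is approached. A reliable code of fixed length $n$ backs off by order $\sqrt n$ nats when the dispersion is positive \cite{PPV10}. Polyanskiy et al.\ \cite{PPV11} showed that a random stopping time removes this term. Chen et al.\ \cite{CWW} brought their scheme closer to practice by using codewords of finite length and decoding every $I$ symbols, and bounded the loss from periodic decoding by $O(I)$. With full feedback, even the logarithmic term is now known for a large class of channels \cite{Yavas}.

Fixed-length quantum codes also have a square-root backoff \cite{TBR}, so it is natural to apply incremental redundancy to them. The classical argument then fails in three places. An unsuccessful decoding attempt is a measurement and may damage what has been received. The right time to stop depends on what the environment has learned. Finally, the unsent part of a quantum codeword is entangled with the part already sent, and no copy of an unknown state can be kept for a retransmission.

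This paper shows that the first two obstacles cost only $O(\ln\ell)$ nats relative to the coherent information, at polynomially small error. The third is a real limitation on the dephasing and erasure channels. As a result, one stop signal separates two tasks that are interchangeable for fixed-length codes \cite{BKN,Devetak}: generating entanglement and transmitting an unknown state.

\section{Previous Work and Main Results}
\subsection{Previous Work}
All registers are finite-dimensional and information is measured in nats. We write $\pi$ for a maximally mixed state and $\Phi$ for a maximally entangled vector or its projector. For a vector $\varphi$, the marginal of $\varphi\varphi^\dagger$ on a register $P$ is $\varphi_P$.

Fix a channel $\mc N$ from $A$ to $B$ with isometric extension $U_{\mc N}:A\to BE$. Fix an input state $\rho=\sum_xp(x)|x\rangle\langle x|$ with entropy $H$, and put
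\begin{equation}
\psi=\sum_x\sqrt{p(x)}\,|x\rangle_X\otimes U_{\mc N}|x\rangle .
\end{equation}
The information density is the outcome of measuring $\ln\psi_E-\ln\psi_B$ on $\psi$. It is bounded. Its mean is the coherent information $Q=H(B)-H(E)\le H$, and we denote its variance by $V$. Let $S_n$ be a sum of $n$ independent copies. Constants depend only on $(\mc N,\rho)$, and on $\epsilon$ when $\epsilon$ is fixed.

Our converses concern two $d$-dimensional channels, always with $\rho=\pi$. The \emph{dephasing channel} applies $\mathsf Z^z$ with probability $p_z$, where $z\in\mathbb Z_d$ and $\mathsf Z|x\rangle=e^{2\pi ix/d}|x\rangle$. Its information density is $\ln(dp_z)$. The \emph{erasure channel} has an erasure probability in $(0,\frac12)$. Its information density is $-\ln d$ on an erasure and $\ln d$ otherwise. In both cases $Q$ is the quantum capacity \cite{TBR,BDS}, and $S_n$ is a function of a classical noise pattern.

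The termination symbol in \cite{PPV11,CWW} is sent after the transmitter compares the receiver's estimate with the message. This cannot be done with an unknown state, so we adapt the stop-feedback codes of \cite{PPV11}, which have no noiseless forward symbol.
\begin{definition}
An $(\ell,\epsilon)$ stop-feedback code of type $(M,D,J)$ consists of:
\begin{enumerate}
\item A common random variable $U$, on which all operations may depend.
\item An $M$-dimensional message at the transmitter, maximally entangled with an inaccessible reference $R$, and a maximally entangled state of rank $J$ shared by the two parties.
\item Encoders, the $n$th of which maps the transmitter's memory to a new memory and the channel input $A_n$.
\item For each $n\ge0$, an instrument on everything the receiver holds, with outcomes \emph{stop} and \emph{continue}. The first stop occurs at time $\tau$ and is the only feedback. We require $\E[\tau]\le\ell$.
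\item Local operations at time $\tau$, which give the transmitter a register $T$ of dimension $D$ and the receiver registers $\hat R,\hat T$. The test $\Phi_{R\hat R}\otimes\Phi_{T\hat T}$ must accept with probability at least $1-\epsilon$.
\end{enumerate}
The code has block-length $N$ if $\tau\le N$, and increment $I$ if it stops only at times $n_k=n_0+kI$.
\end{definition}

Type $(1,M,1)$ is \emph{generation} and type $(M,1,1)$ is \emph{transmission}. A transmission code gives a generation code if the transmitter keeps $R$. The fixed-length benchmark is the following, where $z_\epsilon$ is the upper $\epsilon$-quantile of the standard normal law.
\begin{theorem}[\cite{TBR}; see also \cite{BDL}]
For fixed $\epsilon\in(0,\frac12)$ there are transmission codes of length $n$ with $\ln M\ge nQ-z_\epsilon\sqrt{nV}-O(\ln n)$. On the qubit dephasing channel this is optimal up to $O(\ln n)$.
\end{theorem}

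Universal fixed-length protocols with second-order guarantees are given in \cite{Rizzo}. Protocols whose rate depends on a measurement of a fixed number of copies appear in \cite{MH} for pure states and in \cite{MaxUniv} for other tasks. Sequential tests between two quantum states are studied in \cite{MV}. We know of no earlier second-order result for sending quantum information with stop feedback.

\subsection{Problem Statement and Main Results}
We study two problems:
\begin{enumerate}
\item[(i)] Can finite-length codes with periodic decoding generate entanglement at rate $Q$ with no dispersion penalty?
\item[(ii)] How much of the penalty remains when the message is an unknown state, and how much more feedback removes it?
\end{enumerate}
\begin{definition}
Let $M^*_{\rm gen}(\ell,\epsilon)$ and $M^*_{\rm tr}(\ell,\epsilon)$ be the largest $M$ for generation and for transmission. Let $M^*_{{\rm tr},b}(\ell,\epsilon)$ be the largest $M$ for transmission when the receiver may send up to $b$ acknowledgements. An acknowledgement conveys only its timing, and the last one stops the transmission.
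\end{definition}

The first result answers (i) for every channel.
\begin{theorem}\label{thm:gen}
Let $Q>0$. There are $c,c'>0$ such that for every $\ell\ge2$ and integer $I\ge c\ln\ell$ there is an $(\ell,e^{-c'I})$ generation code with increment $I$, block-length $N\le(\sqrt\ell+2\sqrt I)^2$ and
\begin{equation}\label{eq:gen}
\ln M\ge\ell Q-cI .
\end{equation}
For fixed $\epsilon\in(0,1)$ we have $\ln M^*_{\rm gen}(\ell,\epsilon)\ge\ell Q/(1-\epsilon)-O(\ln\ell)$. On a dephasing channel, $\ln M^*_{\rm gen}(\ell,\epsilon)\le(\ell Q+\ln2)/(1-\epsilon)$ for all $\ell$ and $\epsilon<1$.
\end{theorem}

The second result shows that \eqref{eq:gen} can fail for transmission.
\begin{theorem}\label{thm:tr}
Let $Q>0$ and $\ell\to\infty$, with $\epsilon\le\ell^{-1/2}$ and $L=\ln(1/\epsilon)=o(\ell)$. Put $\Delta=\sqrt{2V\ell L}$. Then
\begin{equation}\label{eq:trach}
\ln M^*_{\rm tr}(\ell,\epsilon)\ge\ell Q-\tfrac12\Delta-o(\sqrt{\ell L}).
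\end{equation}
On an erasure channel, or a dephasing channel with $V>0$,
\begin{equation}\label{eq:tr}
\ln M^*_{\rm tr}(\ell,\epsilon)=\ell Q-(\tfrac12+o(1))\Delta ,
\end{equation}
whereas the best codes of fixed length $\ell$ have $\ln M=\ell Q-(1+o(1))\Delta$ for both tasks.
\end{theorem}

On these channels, therefore, stop feedback changes the dispersion from $V$ to $V/4$ for transmission and removes it for generation. A second acknowledgement removes the square-root term for transmission as well.
\begin{theorem}\label{thm:ack}
Let $Q>0$. There is $c>0$ such that for all $\ell\ge2$, $\epsilon\in(0,1)$ and $b\ge1$, with $\lambda=\ln(\ell/\epsilon)$,
\begin{equation}
\ln M^*_{{\rm tr},b}(\ell,\epsilon)\ge\ell Q-c\bigl(\ell^{2^{-b}}\lambda^{1-2^{-b}}+b\lambda\bigr).
\end{equation}
In particular, as $\ell\to\infty$, $b=\lceil\log_2\ln\ell\rceil$ gives a backoff of $O(\lambda\ln\ln\ell)$.
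\end{theorem}

Section~\ref{sec:code} states the code behind all three achievability results. Sections~\ref{sec:gen}--\ref{sec:ack} prove Thms.~\ref{thm:gen}--\ref{thm:ack}. Section~\ref{sec:num} gives a numerical example and Section~\ref{sec:con} concludes. The code is analyzed in the appendix.

\section{Finite Block-Lengths and Periodic Decoding}
\subsection{Incremental Redundancy from a Quantum Memory}\label{sec:code}
The transmitter encodes the message into an initial block of $n_0$ symbols and a memory $T$ of dimension $D$. Each increment is then emitted by a random isometry from $T$ to $TA^I$, so the memory is never used up. When the receiver stops, it holds both the message and a purification of $T$. Unused redundancy thus ends up as shared entanglement.

\begin{theorem}\label{thm:code}
Let $Q>0$. There are $c_0,c_1>0$ and $c_2\ge1$ with the following property. Let $M,D,J,I\ge1$ and $n_0\ge0$ be integers with $I\ge c_0\ln(3+n_0+\ln D)$. Assume that either $M=J=1$, or
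\begin{equation}\label{eq:fit}
Q<H,\qquad n_0\ge I,\qquad \ln(MJ)\le n_0(H+Q)/2 .
\end{equation}
Put $\xi=\P[S_{n_0}<\ln\frac{M}{JD}+2I]$. Then there is an $(\ell,\epsilon)$ code of type $(M,D,J)$, without common randomness, that stops only at times $n_0+kI$ and has
\begin{align}
\epsilon&\le\xi+e^{-c_1I},\label{eq:err}\\
\ell Q&\le\E\bigl[\max\{S_{n_0},\ln\tfrac{MD}{J}\}\bigr]+c_2(I+\xi\ln D),\label{eq:lat}\\
N&\le n_0+\bigl(\sqrt{2\ln D/Q}+2\sqrt I\bigr)^2 .\label{eq:len}
\end{align}
If $D=1$ then $N=n_0$. If $n_0=0$, then $2\ln D$ in \eqref{eq:len} may be replaced by $\ln D+I$.
\end{theorem}

The proof is in the appendix. The encoder is related to hashing \cite{BDSW} and to the scrambling model of \cite{HP}. The analysis uses decoupling \cite{DBWR}, a telescoping expansion in the spirit of \cite{CW}, and Schur--Weyl projectors as in \cite{MH}.

The new step is to split the state of receiver and environment into few components, each with its own stopping time. The splitting follows a multistage sampling rule of the kind studied in \cite{Bartroff}. Nobody can carry out this rule, because it measures the environment. We show that the code lets the receiver isolate each component at its stopping time while leaving the others almost undisturbed.

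If $Q=H$, the channel is perfectly correctable on the support of $\rho$ \cite{SN}. Then $\lfloor\ell\rfloor$ uses carry at least $(\ell-1)Q$ nats without error, which gives \eqref{eq:trach} and Thm.~\ref{thm:ack}. We therefore assume $Q<H$ when proving those two statements.

\subsection{Entanglement Generation}\label{sec:gen}
\begin{IEEEproof}[Proof of Thm.~\ref{thm:gen}]
If $\ell Q<(c_2+3)I$, the empty code satisfies \eqref{eq:gen} for large $c$. Otherwise apply Thm.~\ref{thm:code} with type $(1,D,1)$, $n_0=0$ and $D=\lfloor\exp(\ell Q-c_2I)\rfloor$. Then $\ln D\ge2I$, so $\xi=0$, and \eqref{eq:lat} gives $\E[\tau]\le\ell$. The bound on $N$ follows from $\ln D+I\le\ell Q$.

For fixed $\epsilon$, let the receiver stop at time $0$ with probability $\epsilon-1/\ell$, as in \cite{PPV11}. Otherwise use the code above with latency $\ell/(1-\epsilon+1/\ell)$ and error at most $1/\ell$. This needs only $I=O(\ln\ell)$.

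For the converse we apply the method of \cite{PLOB} up to a stopping time. Let $E_R$ be the relative entropy of entanglement between the parties. It is subadditive on tensor products and does not increase on average under local operations and classical communication \cite{VP}. One use of the dephasing channel can be simulated by teleportation over its Choi state \cite{BDSW,PLOB}. That state has $E_R\le Q$, since $Q$ is its relative entropy to its completely dephased version.

Hence the $n$th use raises the expected value of $E_R$ by at most $Q\,\P[\tau\ge n]$, and the outputs have expected $E_R$ at most $\ell Q$. A separable state passes the test $\Phi$ with probability at most $1/M$. By data processing, a state that passes with probability $f$ has $E_R\ge f\ln M-\ln2$. Averaging gives $(1-\epsilon)\ln M\le\ell Q+\ln2$.
\end{IEEEproof}

\subsection{The No-Cloning Limitation}
By Thm.~\ref{thm:code}, a memory of $\ln D$ nats lets the code survive a shortfall of $2\ln D$ in the information density. In a transmission code this memory is wasted when the receiver stops, which explains the factor $\frac12$ in \eqref{eq:trach}.

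The next bound shows that no code does better on our two channels. It compares a receiver that stops early under ordinary noise with one that waits under unusually bad noise. No-cloning converses for a single decoder appear in \cite{BDS,MW}, and the norm estimate is of the kind used for monogamy games \cite{TFKW}.

\begin{theorem}\label{thm:two}
Consider a dephasing or erasure channel and any state of $RA^nT'$ with $\dim R=M$. Let decoder~1 act on $B^n$ and decoder~2 on $B^nT'$, each as a completely positive trace-nonincreasing map into $\hat R$. Let $\gamma_1+\gamma_2\ge0$ and $\alpha_i=\P[S_n\le\gamma_i]>0$. Let $P_i$ be the probability, given $S_n\le\gamma_i$, that decoder $i$ produces an output that passes the test $\Phi_{R\hat R}$. Then
\begin{equation}\label{eq:two}
P_1+P_2\le1+\frac{e^{(\gamma_1+\gamma_2)/2}}{M\sqrt{\alpha_1\alpha_2}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
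For $0\le\Lambda_1,\Lambda_2\le\one$ put $g(\Lambda_1,\Lambda_2)=\|\Lambda_1^{1/2}\Lambda_2^{1/2}\|$. This quantity is symmetric, and it is monotone in each argument because $g^2=\|\Lambda_2^{1/2}\Lambda_1\Lambda_2^{1/2}\|$. The operator $\Lambda_1+\Lambda_2$ has the same norm as the block matrix $(\Lambda_i^{1/2}\Lambda_j^{1/2})_{i,j}$, so
\begin{equation}\label{eq:sum}
\|\Lambda_1+\Lambda_2\|\le1+g(\Lambda_1,\Lambda_2).
\end{equation}

Suppose the inputs of two decoders overlap only in a register $C$. Their acceptance operators have the form $\Lambda_i=K_i^\dagger\Phi_{R\hat R_i}K_i$, where $K_i$ is a contraction that does not act on $R$. For a basis $\{|y\rangle\}$ of $C$, the contractions $K_{1,y}=K_1|y\rangle$ and $K_{2,y}=K_2|y\rangle$ act on disjoint registers. Since $\|\Phi_{R\hat R_1}\Phi_{R\hat R_2}\|=1/M$,
\begin{equation}\label{eq:mono}
g(\Lambda_1,\Lambda_2)=\|\Phi_{R\hat R_1}K_1K_2^\dagger\Phi_{R\hat R_2}\|
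=\Bigl\|\sum_yK_{2,y}^\dagger\Phi_{R\hat R_1}\Phi_{R\hat R_2}K_{1,y}\Bigr\|\le\frac{\dim C}{M}.
\end{equation}

For the erasure channel, draw the number of erasures $e_i$ from its law given $S_n\le\gamma_i$. Order the positions uniformly at random. Erase the first $e_1$ for decoder~1 and the last $e_2$ for decoder~2. Each decoder then sees the correct conditional law. Since $(n-2e_i)\ln d\le\gamma_i$, their common register has dimension $d^{\max\{n-e_1-e_2,0\}}\le e^{(\gamma_1+\gamma_2)/2}$. Applying \eqref{eq:sum} and \eqref{eq:mono} and averaging gives \eqref{eq:two}.

For the dephasing channel, let $q_i$ be the law of the noise pattern $z\in\mathbb Z_d^n$ given $S_n\le\gamma_i$. Then $q_i(z)\le d^{-n}e^{\gamma_i}/\alpha_i$, and $P_i$ is the expectation in the input state of
\[
\bar\Lambda_i=\sum_zq_i(z)\mathsf Z^{-z}\Lambda_i\mathsf Z^{z}\le\frac{e^{\gamma_i}}{\alpha_i}\sum_x|x\rangle\langle x|\otimes\langle x|\Lambda_i|x\rangle .
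\]
For each $x$, the two operators $\langle x|\Lambda_i|x\rangle$ belong to decoders with no common register, so \eqref{eq:mono} applies with $\dim C=1$. By monotonicity, $g(\bar\Lambda_1,\bar\Lambda_2)$ is at most the last term of \eqref{eq:two}. Now use \eqref{eq:sum}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:tr}]
Fix $\delta\in(0,1)$. The hypotheses imply that $L$ and $\sqrt\ell$ are $o(\sqrt{\ell L})$ and that $\sqrt{\ell L}=o(\ell)$.

\emph{Achievability.} Put $a=\Delta+\delta\sqrt{\ell L}$ and take $I=\lceil C_0L\rceil$ with a large constant $C_0$. Apply Thm.~\ref{thm:code} with
\[
J=1,\quad n_0=\lfloor\ell-\delta\sqrt{\ell L}\rfloor,\quad D=\lceil e^{a/2}\rceil,\quad M=\lfloor e^{n_0Q}/D\rfloor .
\]
Bernstein's inequality gives $\xi\le\P[S_{n_0}<n_0Q-a+2I]\le\epsilon/2$ for large $\ell$, so the error is at most $\epsilon$. The right side of \eqref{eq:lat} is at most $n_0Q+\sqrt{n_0V}+o(\sqrt{\ell L})\le\ell Q$. Letting $\delta\to0$ proves \eqref{eq:trach}. Taking instead $D=1$, $n_0=\ell$ and $M=\lfloor e^{\ell Q-a}\rfloor$ gives the fixed-length codes.

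\emph{Converse.} Take any $(\ell,\epsilon)$ transmission code and a time $n$. Run the first $n$ encoders regardless of any stop signal, and let $T'$ be the resulting memory. This does not affect the joint state of $R$ and the receiver's output.

Decoder~1 runs the receiver and produces an output only if $\tau\le n$. Decoder~2 runs the protocol to its end, simulating the later encoders and channel uses from $T'$. Inequality \eqref{eq:two} holds for each value of $U$, and hence on average. Since $P_1\ge\P[\tau\le n]-\epsilon-(1-\alpha_1)$ and $P_2\ge1-\epsilon/\alpha_2$, we obtain
\begin{equation}\label{eq:cdf}
\P[\tau\le n]\le1-\alpha_1+\frac{2\epsilon}{\alpha_2}+\frac{e^{(\gamma_1+\gamma_2)/2}}{M\sqrt{\alpha_1\alpha_2}} .
\end{equation}
We also use the moderate deviation theorem \cite[Thm.~3.7.1]{DZ}: if $V>0$, $x/\sqrt n\to\infty$ and $x/n\to0$, then $\ln\P[\pm(S_n-nQ)\ge x]=-(1+o(1))x^2/(2nV)$.

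Suppose that $\ln M\ge\ell Q-\frac12\Delta+3\delta\Delta$ along a sequence of codes. Take
\[
n=\lfloor\ell+\delta\Delta/Q\rfloor,\qquad\gamma_1=nQ+\delta\Delta,\qquad\gamma_2=nQ-(1-\delta)\Delta .
\]
Then $\alpha_1\to1$, $\alpha_2=\epsilon^{(1-\delta)^2+o(1)}$ and $e^{(\gamma_1+\gamma_2)/2}/M\le e^{-\delta\Delta}$. Hence \eqref{eq:cdf} gives $\P[\tau\le n]\to0$.

Next take $n'=\lfloor\ell-4\Delta/Q\rfloor$ and $\gamma_1=\gamma_2=n'Q+2\Delta$. Now $1-\alpha_i\le\epsilon$ and the last term of \eqref{eq:cdf} is at most $2e^{-\Delta}\le\epsilon$. So $\P[\tau\le n']\le6\epsilon$ for large $\ell$. Therefore
\[
\E[\tau]\ge n-n'\,\P[\tau\le n']-(n-n')\,\P[\tau\le n]\ge\ell+\delta\Delta/Q-6\sqrt\ell-o(\Delta)>\ell .
\]
This contradiction proves \eqref{eq:tr}.

For a code of fixed length $\ell$, apply Thm.~\ref{thm:two} with both decoders equal to the receiver and $\gamma_1=\gamma_2=\ell Q-(1-\delta)\Delta$. For generation, the transmitter's output plays the role of $R$, which is allowed because there is no feedback. We get $2-2\epsilon/\alpha_1\le1+e^{\gamma_1}/(M\alpha_1)$ with $\epsilon/\alpha_1\to0$. Hence $\ln M\le\ell Q-(1-\delta)\Delta+O(L)$.
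\end{IEEEproof}

\subsection{Several Acknowledgements}\label{sec:ack}
If transmission continues after an acknowledgement, the leftover entanglement can be spent on a much shorter second message. This uses the exchange of entanglement for quantum communication from \cite{DHW}.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:ack}]
By Hoeffding's inequality there is $C_1>2$ with $\P[|S_m-mQ|\ge(C_1-2)\sqrt{mI}]\le e^{-I}$ for all $m,I\ge1$. Choose an integer $C_2\ge8C_1/(H-Q)$, and let $I=\lceil C_0\lambda\rceil$ with $C_0$ large. For an integer $m_1\ge C_2^2I$ put $D_0=1$ and
\[
m_{i+1}=\lceil C_2\sqrt{m_iI}\rceil,\qquad D_i=\lceil\exp(C_1\sqrt{m_iI})\rceil,\qquad M_i=D_{i-1}\lfloor e^{m_iQ}\rfloor .
\]
By induction, $C_2^2I\le m_i\le m_1$ and $m_i\le4C_2^2I(m_1/I)^{2^{1-i}}$.

Suppose $m_1\le\ell$. We may also assume $b\le\ell$, since the claim is otherwise trivial. For $i=1,\dots,b$ run the code of Thm.~\ref{thm:code} with type $(M_i,D_i,D_{i-1})$ and $n_0=m_i$. Each code consumes the entanglement produced by the previous one. Condition \eqref{eq:fit} holds because $2\ln D_{i-1}\le4C_1m_i/C_2$. By the choice of $C_1$, each code has $\xi\le e^{-I}$, and the right side of \eqref{eq:lat} is at most $m_iQ+\ln D_i+O(I)$.

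On ideal inputs each code has error at most $\epsilon'=e^{-I}+e^{-c_1I}$. After $i$ codes the state is therefore within trace distance $i\sqrt{\epsilon'}$ of the ideal state. Each block-length is $O(\ell)$, so the imperfect inputs add $O(b^2\ell\sqrt{\epsilon'})$ to the expected latency. For large $C_0$, the total error is at most $\epsilon$ and
\[
Q\,\E[\tau]\le\Sigma(m_1):=\sum_{i=1}^b(m_iQ+\ln D_i)+C_3bI
\]
for a constant $C_3$.

Take the largest $m_1\ge C_2^2I$ with $\Sigma(m_1)\le\ell Q$, which forces $m_1\le\ell$. If there is none, then $\ell=O(bI)$ and the claim is trivial. Raising $m_1$ by one raises each $m_i$ by at most one and each $\ln D_i$ by $O(1)$. Hence $\Sigma(m_1)\ge\ell Q-O(b)$, and
\[
\sum_{i=1}^b\ln M_i\ge\ell Q-\ln D_b-O(bI).
\]
Finally, $\ln D_b=O(I(\ell/I)^{2^{-b}})$.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
The qubit dephasing channel with phase-flip probability $0.0789$ is the counterpart of the binary symmetric channel used in \cite{CWW}. In binary units it has $Q=0.602$ and $V=0.913$. For $\epsilon=10^{-6}$ we get $\Delta=5.02\sqrt\ell$ qubits. The leading terms of Thm.~\ref{thm:tr} give the following transmission rates.
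\begin{center}
\begin{tabular}{lccc}
 & $\ell=10^3$ & $\ell=10^4$ & latency for $90\%$ of capacity\\ \hline
Fixed length & $0.443$ & $0.551$ & about $7000$\\
Stop feedback & $0.522$ & $0.577$ & about $1750$
\end{tabular}
\end{center}
These values omit the remainder terms and are not finite-length bounds. The constants of Thm.~\ref{thm:code} have not been optimized.

\section{Conclusion}\label{sec:con}
For entanglement generation, the expansion $\ell Q-O(I)$ holds on every finite-dimensional memoryless channel once $I$ is at least a large multiple of $\ln\ell$. For unknown states on the dephasing and erasure channels, in the error regime of Thm.~\ref{thm:tr}, one stop signal recovers exactly half of the backoff. Two acknowledgements remove the square-root term.

For a general channel $Q$ may be smaller than the quantum capacity, and we prove no converse there. Other open questions are the transmission backoff at fixed $\epsilon$, the best exponent for $b\ge2$ acknowledgements, and efficient decoding.

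\section{Appendix}
We use Uhlmann's theorem together with the Powers--St{\o}rmer inequality, in the following form. Let $\varphi$ and $\chi$ be vectors on $PK$ and $PK'$, not necessarily normalized, with $\dim K'\ge\dim K$. Then there is an isometry $W:K\to K'$ with
\begin{equation}\label{eq:uhl}
\|W\varphi-\chi\|^2\le\|\varphi_P-\chi_P\|_1 .
\end{equation}
Maps act as the identity on registers that are not mentioned. The first lemma is a decoupling estimate that restricts only one of its two vectors.

\begin{lemma}\label{lem:dec}
Let $\mc L$ be a random linear map from operators on $P$ to operators on $P'$, with $\E\|\mc L(Y)\|_2^2\le\kappa\|Y\|_2^2$ for all $Y$ on $PK$. Let $\varphi,\chi$ be vectors on $PKK'$ with $\varphi_{PK}\le\one_P\otimes\omega$. Then
\[
\E\|\mc L(\Tr_{K'}\varphi\chi^\dagger)\|_1\le\sqrt{\kappa\,\dim P'\,\Tr\omega}\;\|\chi\| .
\]
\end{lemma}
\begin{IEEEproof}
Regard $\varphi$ and $\chi$ as matrices from $K'$ to $PK$. Then $\varphi=\omega^{1/2}Z$ for a contraction $Z$. So $\Tr_{K'}\varphi\chi^\dagger=\omega^{1/2}Y$ with $\|Y\|_2\le\|\chi\|$. The claim follows from $\|\omega^{1/2}\mc L(Y)\|_1\le\|\one_{P'}\otimes\omega^{1/2}\|_2\,\|\mc L(Y)\|_2$ and Jensen's inequality.
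\end{IEEEproof}

Let $d_0=\max\{\dim B,\dim E\}$ and $w_m=d_0^2\ln(m+1)$. By Schur--Weyl duality, $B^m=\bigoplus_\mu\mc U_\mu\otimes\mc V_\mu$ with $\sum_\mu\dim\mc U_\mu\le e^{w_m}$. The permutation-invariant operators are exactly those of the form $\bigoplus_\mu O_\mu\otimes\one$. Let $\Pi^B_\mu$ project on the $\mu$th summand, and define $\Pi^E_\nu$ on $E^m$ in the same way.

A \emph{stage} of length $m$ measures these projectors on $\psi^{\otimes m}$. The outcome $(\mu,\nu)$ has vector and \emph{score}
\[
\psi^{\mu\nu}=\Pi^B_\mu\Pi^E_\nu\psi^{\otimes m},\qquad s=\ln\dim\mc V_\mu-\ln\dim\mc V_\nu-w_m .
\]
From here on, $X$, $B$ and $E$ in a subscript refer to all copies present.

\begin{lemma}\label{lem:stage}
For every $m$:
\begin{enumerate}
\item[(a)] Distinct outcomes satisfy $\Tr_{XB}\psi^{\mu\nu}(\psi^{\mu'\nu'})^\dagger=0$.
\item[(b)] $\psi^{\mu\nu}_{XE}\le\one_X\otimes\omega$ for some $\omega$ with $\Tr\omega\le e^{-s}$.
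\item[(c)] $\E[s]\ge mQ-2w_m$. Moreover $s$ can be coupled with $S_m$ so that $\P[s>S_m+u]$ and $\P[s<S_m-2w_m-u]$ are at most $e^{-u}$ for all $u\ge0$.
\item[(d)] $\psi^{\otimes m}=\psi'+\psi''$, where $\psi'_{XE}\le\one_X\otimes\omega$ with $\Tr\omega\le e^{-mQ/2}$, and $\|\psi''\|\le2e^{-cm}$ for a constant $c>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The partial trace vanishes if $\mu\ne\mu'$. Otherwise it equals $\Pi^E_\nu\sigma\Pi^E_{\nu'}$ with $\sigma=(\Pi^B_\mu\psi^{\otimes m})_E$. This $\sigma$ is permutation invariant, so it commutes with $\Pi^E_\nu$.

(b) Let $\Pi$ and $\Pi'$ be projectors on $B^m$ and $E^m$ with $\Pi\psi_B^{\otimes m}\Pi\le a\one$. The $B$ marginal of $\Pi\Pi'\psi^{\otimes m}$ is at most $a\one$, and its $XE$ marginal has the same nonzero eigenvalues. Hence
\begin{equation}\label{eq:rect}
(\Pi\Pi'\psi^{\otimes m})_{XE}\le a\,\one_X\otimes\Pi' .
\end{equation}
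In the $\mu$th summand every eigenvalue of $\psi_B^{\otimes m}$ has multiplicity at least $\dim\mc V_\mu$. So we may take $a=1/\dim\mc V_\mu$, and $\Tr\Pi^E_\nu\le e^{w_m}\dim\mc V_\nu$.

(c) The observables $h_B=-\ln\psi_B^{\otimes m}$ and $h_E=-\ln\psi_E^{\otimes m}$ commute with the stage, and $h_B-h_E$ has the law of $S_m$. Put $Y_B=h_B-\ln\dim\mc V_\mu$ and $Y_E=h_E-\ln\dim\mc V_\nu$. Both are nonnegative, as shown in (b). Also $\E[e^{Y_B}]\le\sum_\mu\dim\mc U_\mu\le e^{w_m}$, and likewise for $Y_E$. Since $s=S_m-Y_B+Y_E-w_m$, the claims follow from the inequalities of Jensen and Markov.

(d) Let $\psi'$ be the projection of $\psi^{\otimes m}$ on $h_B\ge m(H(B)-Q/4)$ and $h_E\le m(H(E)+Q/4)$. Apply \eqref{eq:rect} and Hoeffding's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:code}]
Call a quantity \emph{small} if there is $c>0$ such that it is at most $e^{-cI}$ whenever $c_0$ is large enough. Call it \emph{moderate} if, for each $\delta>0$, it is at most $e^{\delta I}$ whenever $c_0$ is large enough. The square root of a small quantity is small, and so is its product with a moderate one. Constants, $I$, $n_0$ and $\ln D$ are moderate.

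\emph{Step 1: the encoder.} Let $F$ be the receiver's half of the shared state. Let $X_0$ denote the first $n_0$ copies of $X$, and $X_j$ the $j$th subsequent group of $I$ copies. Draw independent uniformly random unit vectors $v_x$ on $RFT$, one for each string $x$ of length $n_0$. Draw independent Haar unitaries $W_{j,x}$ on $T$, one for each $j\ge1$ and each string $x$ of length $I$. Put
\[
G_0=\sum_xv_x\langle x|_{X_0},\qquad G_j=\sum_xW_{j,x}\otimes\langle x|_{X_j},\qquad G^{(k)}=G_k\cdots G_0,\qquad\Psi^k=G^{(k)}\psi^{\otimes n_k}.
\]
Extend $p$ to strings as a product law. The transmitter produces the $j$th increment with the isometry $\sum_x\sqrt{p(x)}\,W_{j,x}\otimes|x\rangle$ from $T$ to $TA^I$. Followed by the channel, it maps any vector $\varphi$ to $G_j(\varphi\otimes\psi^{\otimes I})$.

The vector $\Psi^0$ is the channel output for the unit vector $\sum_x\sqrt{p(x)}\,v_x\otimes|x\rangle$. In particular every $\Psi^k$ is a unit vector. If $M=J=1$, the transmitter prepares this input exactly.

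Otherwise \eqref{eq:fit} holds. The $RF$ marginal of the input is $\sum_xp(x)(v_x)_{RF}$, an average of independent states with mean $\pi$. By Hoeffding's inequality, the strings with $p(x)>e^{-n_0(3H+Q)/4}$ have total probability at most $e^{-cn_0}$. Bounding the contribution of the other strings by its second moment gives
\[
\E\Bigl\|\sum_xp(x)(v_x)_{RF}-\pi_{RF}\Bigr\|_1\le2e^{-cn_0}+\sqrt{MJe^{-n_0(3H+Q)/4}} ,
\]
which is small. By \eqref{eq:uhl}, an isometry on the transmitter's initial registers produces $\Psi^0$ up to an error $\delta_{-1}$ in norm, with $\E[\delta_{-1}]$ small.

\emph{Step 2: the stopping rule.} Put $\gamma_0=\ln\frac{M}{JD}+I$ and $\gamma=\ln\frac{MD}{J}+I$. Consider the following experiment on fresh copies of $\psi$.

Stage $0$ has length $n_0$ and score $s_0$, and it \emph{fails} if $s_0<\gamma_0$. After a stage that does not fail, let $r$ be $\gamma$ minus the total score so far, divided by $QI$. If $r\le0$ the experiment \emph{succeeds}. Otherwise the next stage has length $uI$, where
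\[
u=\max\{1,\lfloor r-\sqrt r\rfloor\} .
\]
That stage fails if its score satisfies $|s-uQI|>\frac14QI\sqrt u$. The experiment ends at its first success or failure.

A complete sequence of outcomes is called a \emph{leaf} $\beta$. Let $n(\beta)$ be its total length and $\psi^\beta$ the tensor product of its stage vectors. Its probability is $\|\psi^\beta\|^2$. Let $N=\max_\beta n(\beta)$.

Let $r_j$ and $u_j$ be the values used for stage $j\ge1$, and suppose this stage does not fail. If $r_j-\sqrt{r_j}\ge1$, then $0<r_{j+1}\le\frac54\sqrt{r_j}+1\le2\sqrt{r_j}$. Otherwise $r_j<3$ and $u_j=1$. In both cases
\begin{equation}\label{eq:rec}
-\tfrac54\le r_{j+1}\le\min\{2\sqrt{r_j},\;r_j-\tfrac34u_j\}.
\end{equation}
Since $u_j\le r_j+1$, every leaf that goes beyond stage $0$ has
\[
\sum_ju_j\le(r_1+1)+(\tfrac83\sqrt{r_1}+1)\le(\sqrt{r_1}+2)^2 .
\]
Now $QIr_1=\gamma-s_0\le2\ln D$, which gives \eqref{eq:len}. If $n_0=0$ then $\gamma-s_0=\ln D+I$. If $D=1$ then $\gamma=\gamma_0$, and there is no stage $1$.

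Put $\bar r=1+2\ln D/Q$. By \eqref{eq:rec}, $r_j$ and $u_j$ are at most $4\bar r^{\,2^{1-j}}$. Once $r_j\le8$, at most $11$ stages remain. So there are $O(\ln I)$ stages. Let $w$ be the sum, over the stages, of the largest possible value of $w_m$ at that stage. Then
\[
w=O\bigl(\ln(n_0+1)+\ln\bar r+\ln^2I\bigr).
\]
A stage of length $m$ has at most $e^{2w_m}$ outcomes. Hence the number of leaves is at most $e^{2w}$, which is moderate. This is the purpose of the rapidly shrinking stages.

By Lemma~\ref{lem:stage}(c), stage $0$ fails with probability at most $\xi$ plus a small term. By the same lemma and Hoeffding's inequality, the probability that a later stage fails is small.

Conditioning on the earlier stages shows that the expected total score is at least $Q\,\E[n(\beta)]-2w$. By \eqref{eq:rec}, the total score is at most $\max\{s_0,\gamma+\frac54QI\}$ unless a later stage fails. In that case it is at most $\gamma+N\ln d_0$. Since also $\E[(s_0-S_{n_0})^+]\le1$,
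\begin{equation}\label{eq:wald}
Q\,\E[n(\beta)]\le\E\bigl[\max\{S_{n_0},\ln\tfrac{MD}J\}\bigr]+O(I).
\end{equation}

Let $\theta^k$ be the sum of $\psi^\beta$ over the successful leaves of length $n_k$. Define the remainders $\chi^k$ by
\begin{equation}\label{eq:split}
\psi^{\otimes n_0}=\theta^0+\chi^0,\qquad\chi^{k-1}\otimes\psi^{\otimes I}=\theta^k+\chi^k .
\end{equation}
Pad all vectors to length $N$ with copies of $\psi$. The leaves then sum to $\psi^{\otimes N}$, and $\theta^k$ and $\chi^k$ are sums over disjoint sets of leaves.

Two distinct leaves first differ at a stage that occupies the same positions in both, and both vectors factor across that stage. So Lemma~\ref{lem:stage}(a) gives $\Tr_{XB}\psi^\beta(\psi^{\beta'})^\dagger=0$. Removing the padding, we get
\begin{equation}\label{eq:orth}
\Tr_{XB}\theta^k(\chi^k)^\dagger=0,\qquad\|\chi^k\|\le1,\qquad\|\theta^k\|^2=\P[\text{success at length }n_k].
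\end{equation}

\emph{Step 3: decoupling a leaf.} Define $\mc G_0(Y)=\Tr_FG_0YG_0^\dagger$ and $\mc G_j(Y)=G_jYG_j^\dagger$ for $j\ge1$. Their means are
\[
\bar{\mc G}_0=\pi_{RT}\otimes\Tr_{X_0},\qquad\bar{\mc G}_j=\pi_T\otimes\Tr_{TX_j}.
\]
Put $\mc G_j^\circ=\mc G_j-\bar{\mc G}_j$ and $\mc G^{(k)}=\mc G_k\cdots\mc G_0$, with $\mc G^{(-1)}$ the identity. Let $\mc E_k=\mc G^{(k)}-\pi_{RT}\otimes\Tr_X$. We claim that
\begin{equation}\label{eq:claim}
\E\bigl\|\mc E_k(\Tr_B\psi^\beta\chi^\dagger)\bigr\|_1\ \text{ is small},
\end{equation}
uniformly over successful leaves $\beta$ of length $n_k$ and nonrandom vectors $\chi$ with $\|\chi\|\le1$.

We first record some moment bounds. Since $\E[G_j^\dagger G_j]=\one$, the singular value decomposition gives $\E\|\mc G_j^\circ Y\|_1\le2\|Y\|_1$ for $j\ge0$. For $\|Y\|_2=1$ and $j\ge1$ we also have
\begin{equation}\label{eq:mom}
\E\|\mc G_0^\circ Y\|_2^2\le\frac1J,\quad
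\E\|\Tr_T\mc G_0^\circ Y\|_2^2\le\frac1{JD},\quad
\E\|\mc G_j^\circ Y\|_2^2\le1,\quad
\E\|\Tr_T\mc G_j^\circ Y\|_2^2\le\frac1D .
\end{equation}
To see this, write $Y=\sum_{x,x'}|x\rangle\langle x'|\otimes Y_{xx'}$. The centered contributions of distinct pairs $(x,x')$ are orthogonal in mean square. This follows from independence and from the invariance of $v_x$ and $W_{j,x}$ under phases. So it suffices to treat one pair.

Suppose a register of dimension $q$ is traced out of $v_xv_{x'}^\dagger$, leaving one of dimension $q'$. The centered second moment is $1/q$ if $x\ne x'$, and $\frac{q+q'}{qq'+1}-\frac1{q'}\le\frac1q$ if $x=x'$. This gives the first two bounds. The third follows from unitary invariance of $\|\cdot\|_2$. In the fourth, the terms with $x=x'$ vanish, and $\E\|\Tr_TWZ\|_2^2=\|Z\|_2^2/D$ for a Haar unitary $W$ on $T$.

Substituting $\mc G_j=\mc G_j^\circ+\bar{\mc G}_j$ from the last factor backwards gives the identity
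\begin{equation}\label{eq:tel}
\mc E_k=\mc G_k^\circ\cdots\mc G_0^\circ+\sum_{t=0}^{k-1}\mc G_k^\circ\cdots\mc G_{t+1}^\circ\bar{\mc G}_t\mc G^{(t-1)}+\sum_{t=0}^{k-1}\pi_T\otimes\Tr_{TX}\mc G_t^\circ\mc G^{(t-1)} .
\end{equation}
The first term and the first sum add up to $\mc G_k^\circ\mc G^{(k-1)}$. The second sum is $\bar{\mc G}_k\mc G^{(k-1)}-\pi_{RT}\otimes\Tr_X$. The number of terms is moderate, so it suffices to show that each contributes a small amount to \eqref{eq:claim}.

(i) For the first term, apply Lemma~\ref{lem:dec} with $P=X$, $P'=RT$ and $\kappa=1/J$. The leaf has total score at least $\gamma$, so Lemma~\ref{lem:stage}(b) gives $\Tr\omega\le e^{-\gamma}$. The bound is $\sqrt{MDe^{-\gamma}/J}=e^{-I/2}$.

(ii) For the term $t=0$ of the second sum, take $P=X_0$, $P'=R$ and $\kappa=1/(JD)$, and include the later copies of $X$ in $K'$. Then $\Tr\omega\le e^{-s_0}\le e^{-\gamma_0}$, and the bound is again $e^{-I/2}$.

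For the remaining terms, write $\psi^\beta=\Pi^B\Pi^E\psi^{\otimes n_k}$ with projectors $\Pi^B$ on $B$ and $\Pi^E$ on $E$. Then
\[
\Tr_B\psi^\beta\chi^\dagger=\Pi^E\,\Tr_B\psi^{\otimes n_k}(\Pi^B\chi)^\dagger .
\]
Multiplication by $\Pi^E$ commutes with our maps and cannot increase the trace norm. So we may replace $\psi^\beta$ by $\psi^{\otimes n_k}$ and $\chi$ by $\Pi^B\chi$. Condition on $G_0,\dots,G_{t-1}$. After $G^{(t-1)}$ is applied, the first vector is $\Psi^{t-1}$ followed by fresh copies of $\psi$, with $\Psi^{t-1}$ absent if $t=0$. The second vector has expected norm at most $1$.

(iii) In the first sum, $\bar{\mc G}_t$ traces out some registers and appends $\pi_T$, and also $\pi_R$ if $t=0$. Purify the appended states in both vectors, and include the purifying and the traced registers in $K'$. Split the last $m=(k-t)I$ copies of $\psi$ by Lemma~\ref{lem:stage}(d).

For the part $\psi'$, take $P=TX_{t+1}\cdots X_k$, $P'=T$, $K=RE$ and $\kappa=1$. The marginal on $PK$ is $\pi_T\otimes\sigma\otimes\psi'_{XE}$ for a state $\sigma$. So $\Tr\omega\le e^{-mQ/2}/D$, and Lemma~\ref{lem:dec} gives $e^{-mQ/4}$. The part $\psi''$ contributes at most $2^{k-t}\cdot2e^{-cm}$. Both bounds are small.

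(iv) In the second sum with $t\ge1$, split only the $t$th increment by Lemma~\ref{lem:stage}(d). For the part $\psi'$, take $P=TX_t$, $\dim P'=1$, $K=RE$ and $\kappa=1/D$. Every state satisfies $\sigma_{TRE}\le D\,\one_T\otimes\sigma_{RE}$. Applied to $\Psi^{t-1}$, this gives $\Tr\omega\le De^{-IQ/2}$, and the bound is $e^{-IQ/4}$. The part $\psi''$ contributes at most $4e^{-cI}$. This proves \eqref{eq:claim}.

\emph{Step 4: the decoder.} For each $n_k\le N$, compare the vector $G^{(k)}(\theta^k+\chi^k)$ with
\begin{equation}\label{eq:target}
|\mathrm{stop}\rangle\otimes\Phi_{R\hat R}\otimes\Phi_{T\hat T}\otimes\theta^k\;\oplus\;|\mathrm{continue}\rangle\otimes G^{(k)}\chi^k .
\end{equation}
In both, the receiver holds every register other than $RTE$. By \eqref{eq:orth}, their $RTE$ marginals differ by
\[
\mc E_k\bigl(\Tr_B\theta^k(\theta^k)^\dagger\bigr)+Z+Z^\dagger,\qquad Z=\mc E_k\bigl(\Tr_B\theta^k(\chi^k)^\dagger\bigr).
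\]
Expand the left factor $\theta^k$ into its moderate number of leaves. By \eqref{eq:claim}, the difference has small expected trace norm. By \eqref{eq:uhl}, an isometry at the receiver maps the first vector to within $\delta_k$ of \eqref{eq:target}, with $\E[\delta_k]$ small.

At time $n_k$ the receiver applies this isometry and measures the flag. At time $N$ it stops in any case, with an arbitrary output if the flag reads \emph{continue}. The transmitter's output is its memory $T$.

\emph{Step 5: error and latency.} The sum $\delta=\sum_{k\ge-1}\delta_k$ has small expectation. Fix a code for which $\delta$ is small. If the flags are kept coherently, the protocol is a sequence of isometries. By Step~1 and \eqref{eq:split}, the next increment maps the \emph{continue} part of \eqref{eq:target} exactly to $G^{(k+1)}(\theta^{k+1}+\chi^{k+1})$. So the final state is within $\delta$ of the direct sum of all the \emph{stop} parts and the last \emph{continue} part.

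The \emph{stop} parts pass the test exactly. If some of them have total squared norm $q$, the corresponding event has probability at least $q-2\delta$ in the actual protocol. By \eqref{eq:orth},
\[
\epsilon\le\P[\text{failure}]+2\delta,\qquad\P[\tau\le n_k]\ge\P[\text{success by length }n_k]-2\delta .
\]
The first inequality gives \eqref{eq:err}. Summing the second over $k$ gives
\[
\E[\tau]\le\E[n(\beta)]+(N-n_0)\,\P[\text{failure}]+2N\delta .
\]
Together with \eqref{eq:len} and \eqref{eq:wald}, this proves \eqref{eq:lat}.
\end{IEEEproof}

\end{document}
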